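# On the Optimality of Octonion Binding for Holographic Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hiratani and Sompolinsky found that blockwise octonion multiplication binds vectors more accurately than circular convolution, and left open whether it is globally optimal among bilinear bindings. We study this question through an inequality between tensor invariants. When unbinding is the adjoint of binding, we prove that octonion binding is the unique optimum up to coordinates, for every number of stored pairs. It remains optimal against arbitrary bilinear decoders when at least four pairs are stored. For a single pair and arbitrary decoders, however, it is not optimal: its error is $1/5$, and we construct a binding whose error tends to zero with the dimension.

## 1 Introduction

A vector symbolic architecture stores a set of pairs by *binding* the two vectors of each pair and adding up the results. Either member of a pair is later retrieved by *unbinding* the sum with the other. The tensor product (Smolensky, 1990) squares the dimension, so bindings that preserve it have been sought (Plate, 1995; Gosmann and Eliasmith, 2019). The best known is Plate's circular convolution, on which the holographic embeddings of knowledge graphs are based (Nickel et al., 2016).

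Hiratani and Sompolinsky (2023) asked which bilinear binding and unbinding maps on $\mathbb R^n$ minimize the mean squared error when $L$ Gaussian pairs are stored. They introduced the *octonion binding*, whose error is $1-1/(L+\frac14)$ when $8\mid n$. For $L=1$ this is $1/5$, against about $1/2$ for convolution. They proved that it is a stationary point of the error, and their numerical optimization at $n=48$ converged to it. As they noted, this evidence does not establish global optimality. Their lower bound fixes the leading order for large $L$, but does not separate octonions from convolution.

Hayashi and Shimbo (2017) observed that holographic embeddings are complex embeddings (Trouillon et al., 2016) in other coordinates. By Parseval's theorem and conjugate symmetry, convolution splits orthogonally into real and complex multiplications. The error of any binding that splits in this way depends only on the number of blocks. We prove a sharp inequality for all bindings, which for those that split is a lower bound on the block count. The results are as follows.

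- If unbinding is the adjoint of binding, the error is at least $1-1/(L+\frac14)$ for all $n$ and $L$. Only the octonion binding attains this value, up to coordinates (Section 5.1).
- For $L\ge4$, the same holds with arbitrary bilinear decoders (Sections 5.2 and 5.3).
- For $L=1$, arbitrary decoders can reach error $(1+o(1))/\log_2 n$. They beat $1/5$ at $n=904$ and at every $n>1770$ (Section 5.4).

For $L=2,3$ with arbitrary decoders, we obtain lower bounds close to the octonion value but do not decide optimality.

## 2 Preliminaries

Matrices and tensors are real, with Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\preceq$ for the positive semidefinite order.

For an $n^2\times n^2$ matrix $X=(X_{ij,lm})$, the partial traces and partial transposes are

$$[\operatorname{tr}_2X]_{il}=\sum_jX_{ij,lj},\quad [\operatorname{tr}_1X]_{jm}=\sum_iX_{ij,im},\quad X^{\Gamma_1}_{ij,lm}=X_{lj,im},\quad X^{\Gamma_2}_{ij,lm}=X_{im,lj}.$$

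The maps $\mathcal S_rX=(X+X^{\Gamma_r})/2$ are commuting orthogonal projections. Their product $\mathcal S$ satisfies $\mathcal SX=\mathcal S(X^{\mathrm T})$. For symmetric $X$ the two partial transposes agree, so we write $X^\Gamma$, and $\mathcal SX=(X+X^\Gamma)/2$. If $X\succeq0$, then

$$X^\Gamma\preceq(\operatorname{tr}_2X)\otimes I,\qquad X^\Gamma\preceq I\otimes\operatorname{tr}_1X.\tag{1}$$

It suffices to check this for $X=\operatorname{vec}(M)\operatorname{vec}(M)^{\mathrm T}$. There it says that $\operatorname{tr}((Y^{\mathrm T}M)^2)$ is at most $\|Y^{\mathrm T}M\|^2$ and at most $\|MY^{\mathrm T}\|^2$ for every $Y$, which follows from Cauchy–Schwarz.

We regard a tensor $T\in\mathbb R^{n\times n\times n}$ also as an $n^2\times n$ matrix, and as the bilinear map $T(\mathbf a,\mathbf b)=T^{\mathrm T}(\mathbf a\otimes\mathbf b)$. Applying a matrix $A$ to its $r$th index gives $A_{(r)}T$. Two tensors are *orthogonally equivalent* if they differ by orthogonal matrices applied to the three indices. The *marginals* of $T$ are

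$$\rho_1=\operatorname{tr}_2(TT^{\mathrm T}),\qquad\rho_2=\operatorname{tr}_1(TT^{\mathrm T}),\qquad\rho_3=T^{\mathrm T}T.$$

Each has trace $\|T\|^2$. We abbreviate $(\rho_r)_{(r)}T$ to $\rho_rT$, and put

$$p(T)=\sum_{r=1}^3\|\rho_r\|^2,\qquad \tau(T)=\langle TT^{\mathrm T},(TT^{\mathrm T})^\Gamma\rangle=\sum T_{ijk}T_{lmk}T_{imq}T_{ljq}.$$

These are the pillow and tetrahedral invariants of tensor models (Carrozza and Tanasa, 2016). Both are unchanged when the three index positions are permuted. Their gradients are $4T^\flat$ and $4T^\sharp$, where

$$T^\flat=\rho_1T+\rho_2T+\rho_3T,\qquad T^\sharp_{ijk}=\sum_{l,m,q}T_{lmk}T_{imq}T_{ljq}.$$

We use two inequalities for square matrices, with singular values $s_1\ge s_2\ge\cdots$. The first is a standard consequence of the majorization theorems of Weyl and Horn (Horn and Johnson, 1991, Section 3.3). The second is due to Bhatia and Kittaneh (1990).

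$$\sum_i|\operatorname{eig}_i(ABC)|^{1/2}\le\sum_i\big(s_i(A)s_i(B)s_i(C)\big)^{1/2},\tag{2}$$

$$2s_i(AB^{\mathrm T})\le s_i(A^{\mathrm T}A+B^{\mathrm T}B).\tag{3}$$

We also use two classical theorems (Shapiro, 2000). By Hurwitz's theorem, a bilinear product on $\mathbb R^k$ with $\|\mathbf a\circ\mathbf b\|=\|\mathbf a\|\|\mathbf b\|$ is orthogonally equivalent to real, complex, quaternion or octonion multiplication. By the Hurwitz–Radon theorem, if $m=2^{4u+v}$ with $0\le v\le3$, and $k\le8u+2^v$, there are $m\times m$ matrices $\gamma_1,\dots,\gamma_k$ with

$$\gamma_s^{\mathrm T}\gamma_t+\gamma_t^{\mathrm T}\gamma_s=2\delta_{st}I.\tag{4}$$

## 3 Bilinear binding for relational memory

### 3.1 The binding problem

We follow the model of Hiratani and Sompolinsky (2023). Let $\mathbf a_1,\mathbf b_1,\dots,\mathbf a_L,\mathbf b_L$ be independent standard Gaussian vectors in $\mathbb R^n$. A *scheme* consists of three tensors $P,Q,R\in\mathbb R^{n\times n\times n}$. It stores $\mathbf c=\sum_{\nu=1}^LP(\mathbf a_\nu,\mathbf b_\nu)$ and retrieves

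$$[\hat{\mathbf a}]_i=\sum_{j,k}Q_{ijk}[\mathbf b_1]_j[\mathbf c]_k,\qquad[\hat{\mathbf b}]_j=\sum_{i,k}R_{ijk}[\mathbf a_1]_i[\mathbf c]_k.$$

Its *error* is $\ell=(\ell_a+\ell_b)/2$, where $\ell_a=\frac1n\mathbb E\|\hat{\mathbf a}-\mathbf a_1\|^2$ and $\ell_b=\frac1n\mathbb E\|\hat{\mathbf b}-\mathbf b_1\|^2$.

A scheme is *tied* if $P=Q=R$, so that unbinding is the adjoint of binding. Convolution with unbinding by correlation is tied, and so is the octonion binding.

### 3.2 The unbinding error

Let $G=QP^{\mathrm T}$ and $H=RP^{\mathrm T}$. Different pairs make uncorrelated contributions to $\hat{\mathbf a}$, and each pair other than the first adds $\|G\|^2$ to $\mathbb E\|\hat{\mathbf a}\|^2$. The Gaussian fourth-moment formula, applied to the first pair, gives

$$\begin{aligned}n\ell_a&=n-2\operatorname{tr}G+\|\operatorname{tr}_2G\|^2+L\|G\|^2+\langle G,G^{\Gamma_2}\rangle,\\ n\ell_b&=n-2\operatorname{tr}H+\|\operatorname{tr}_1H\|^2+L\|H\|^2+\langle H,H^{\Gamma_1}\rangle.\end{aligned}\tag{5}$$

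These are Hiratani and Sompolinsky's error formulas in matrix notation.

## 4 Spectral analysis of binding

### 4.1 Counting spectral blocks

Call $T\in\mathbb R^{k\times k\times k}$ a *normed block* if $\|T(\mathbf a,\mathbf b)\|^2=\|\mathbf a\|^2\|\mathbf b\|^2/k$. Its marginals are the identity, because fixing either input to a unit vector makes $\sqrt k\,T$ an orthogonal map. Polarization gives $\mathcal S(TT^{\mathrm T})=I/k$, and hence $\tau(T)=2-k$.

Suppose $T\in\mathbb R^{n\times n\times n}$ is orthogonally equivalent to a direct sum of $N$ normed blocks. Then

$$N=\tfrac12\big(n+\tau(T)\big).\tag{6}$$

By Eq. (5), the best tied scheme proportional to $T$ is $T/\sqrt{L+2N/n}$, with error

$$\ell=1-\frac1{L+2N/n}.\tag{7}$$

The argument of Hayashi and Shimbo (2017) puts convolution in this form. The unitary Fourier transform takes $(\mathbf a*\mathbf b)/\sqrt n$ to an elementwise product of conjugate symmetric vectors. Each self-conjugate frequency gives a block of size one, and each conjugate pair gives a block of size two. The octonion binding is the case of $n/8$ blocks of size eight. Table 1 lists the resulting errors, which agree with those computed by Hiratani and Sompolinsky.

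Table 1: Number of blocks and error for $L=1$.

| binding | blocks $N$ | error |
|---|---|---|
| elementwise product | $n$ | $2/3$ |
| convolution ($n$ even) | $n/2+1$ | $(n+2)/(2n+2)$ |
| complex | $n/2$ | $1/2$ |
| quaternion | $n/4$ | $1/3$ |
| octonion | $n/8$ | $1/5$ |

Hurwitz's theorem rules out larger normed blocks. It says nothing about bindings that are only approximately normed, or that have no blocks.

### 4.2 Spectral operators of an arbitrary binding

The projection onto a block is a symmetric matrix that has the same effect whichever index it is applied to. For an arbitrary $T$, we therefore compare the actions of matrices on the three indices. Skew-symmetric matrices, which generate the phase rotations of complex blocks, are included as well.[^1]

For $\varepsilon=\pm$, let $M_r^\varepsilon$ be the map $A\mapsto A_{(r)}T$ on the space of matrices with $A^{\mathrm T}=\varepsilon A$. Define the positive semidefinite operators

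$$K_r^\varepsilon=M_r^\varepsilon(M_r^\varepsilon)^{\mathrm T}$$

on $\mathbb R^{n\times n\times n}$. We need two identities. For $\{r,s,u\}=\{1,2,3\}$,

$$\operatorname{tr}\big((K_r^\varepsilon)^2K_s^\varepsilon\big)=\tfrac12\big(\langle\rho_rT,\rho_uT\rangle+\varepsilon\langle\rho_rT,T^\sharp\rangle\big),\tag{8}$$

$$\operatorname{tr}(K_1^+K_2^+K_3^+)-\operatorname{tr}(K_1^-K_2^-K_3^-)=\|T^\sharp\|^2.\tag{9}$$

For Eq. (8), we may take $(r,s)=(1,2)$ and $\rho_1=\operatorname{diag}(\lambda_i)$. Write $X=TT^{\mathrm T}$. The operator $(M_1^\varepsilon)^{\mathrm T}M_1^\varepsilon$ maps $A$ to $(A\rho_1+\rho_1A)/2$. The operator $(M_1^\varepsilon)^{\mathrm T}M_2^\varepsilon$ maps $B$ to the matrix $Y_B=\varepsilon Y_B^{\mathrm T}$ with $[Y_B]_{il}=\sum_{j,m}B_{jm}X_{im,lj}$. Summing over an orthonormal basis of the matrices with $B^{\mathrm T}=\varepsilon B$, the trace is

$$\begin{aligned}\sum_B\sum_{i,l}\lambda_i[Y_B]_{il}^2&=\frac14\sum_{i,j,l,m}\lambda_i(X_{im,lj}+\varepsilon X_{ij,lm})^2\\&=\frac12\sum\lambda_iX_{ij,lm}^2+\frac\varepsilon2\sum\lambda_iX_{ij,lm}X_{im,lj}.\end{aligned}$$

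The last two sums are $\langle\rho_1T,\rho_3T\rangle$ and $\langle\rho_1T,T^\sharp\rangle$.

For Eq. (9), let $r\ne s$, let $A$ be symmetric, and let $B$ be skew-symmetric. Then $A_{(r)}B_{(s)}$ is skew-symmetric, so $\langle A_{(r)}T,B_{(s)}T\rangle=0$. Thus $K_r^+K_s^-=K_s^-K_r^+=0$, and the left side of Eq. (9) equals $\operatorname{tr}(J_1J_2J_3)$, where $J_r=K_r^+-K_r^-$. The $(ijk,i'j'k')$ entries of $J_1,J_2,J_3$ are

$$T_{i'jk}T_{ij'k'},\qquad T_{ij'k}T_{i'jk'},\qquad T_{ijk'}T_{i'j'k},$$

respectively. Consequently,

$$\operatorname{tr}(J_1J_2J_3)=\sum\big(T_{i'jk}T_{i'j''k'}T_{i''j''k}\big)\big(T_{ij'k'}T_{i''j'k''}T_{ijk''}\big)=\sum_{i'',j,k'}\big(T^\sharp_{i''jk'}\big)^2.$$

When all marginals are the identity, each $M_r^\varepsilon$ is an isometry and each $K_r^\varepsilon$ is an orthogonal projection. Eq. (8) then gives

$$\operatorname{tr}(K_1^+K_2^+)=\tfrac12\big(n+\tau(T)\big).\tag{10}$$

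By Eq. (6), this trace extends the block count to tensors that do not split.

[^1]: Matrices that transfer exactly between indices are familiar as the centroid and the derivations of a bilinear map. For the octonions, the skew-symmetric case is triality (Baez, 2002).

### 4.3 A trace inequality for three matrices

*Let $K_1,K_2,K_3\succeq0$, and put $t=\operatorname{tr}(K_1K_2K_3)$ and $S=\sum_{r\ne s}\operatorname{tr}(K_r^2K_s)$. Then*

$$-S/12\le t\le S/6.\tag{11}$$

Below, $s$ and $u$ denote the two indices other than $r$. Since the matrices are real symmetric, $t$ does not depend on their order. Hence

$$\sum_r\|K_r^{1/2}(K_s\pm K_u)\|^2=S\pm6t,\tag{12}$$

which proves the upper bound.

For the lower bound, we may assume by continuity that the $K_r$ are invertible. Put

$$X_{rs}=K_r^{1/2}K_s^{1/2},\qquad W_r=K_r^{1/2}(K_s+K_u)K_r^{1/2}.$$

The matrix $Z=X_{12}X_{23}X_{31}$ has trace $t$, and

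$$Z^2=(X_{12}X_{23})(X_{31}X_{12})(X_{23}X_{31}).$$

By Eq. (3), $s_i(X_{sr}X_{ru})\le s_i(W_r)/2$. Eq. (2) and the arithmetic–geometric mean inequality now give

$$|t|\le\sum_i|\operatorname{eig}_i(Z^2)|^{1/2}\le\frac1{\sqrt8}\sum_i\prod_rs_i(W_r)^{1/2}\le\frac1{3\sqrt8}\sum_r\operatorname{tr}W_r^{3/2}.$$

Moreover,

$$\operatorname{tr}W_r^{3/2}=\langle K_r^{-1/2}W_r,\,K_r^{1/2}W_r^{1/2}\rangle\le\|(K_s+K_u)K_r^{1/2}\|\,\big(\operatorname{tr}K_r^2(K_s+K_u)\big)^{1/2}.$$

Summing over $r$ with Cauchy–Schwarz and Eq. (12), we obtain $72t^2\le S(S+6t)$. This is the same as $(S+12t)(S-6t)\ge0$. If $t<0$, the second factor is positive, so $S+12t\ge0$. If $t\ge0$, there is nothing to prove.

### 4.4 A sharp bound on the tetrahedral invariant

*Every tensor $T\in\mathbb R^{n\times n\times n}$ satisfies*

$$p(T)+4\tau(T)\ge0.\tag{13}$$

For identity marginals, this says that the block count in Eq. (10) is at least $n/8$.

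Let $t^\varepsilon$ and $S^\varepsilon$ be the quantities of Section 4.3 for $K_1^\varepsilon,K_2^\varepsilon,K_3^\varepsilon$. Put $e=\sum_{r<s}\langle\rho_rT,\rho_sT\rangle$, and note that $3e\le\|T^\flat\|^2$. Summing Eq. (8) gives $S^\varepsilon=e+\varepsilon\langle T^\flat,T^\sharp\rangle$. Therefore

$$\begin{aligned}12\|T^\sharp\|^2&=12t^+-12t^-&&(\because\text{Eq. (9)})\\&\le2S^++S^-&&(\because\text{Eq. (11)})\\&\le\|T^\flat\|^2+\langle T^\flat,T^\sharp\rangle.\end{aligned}\tag{14}$$

The ratio $\tau/p$ is continuous and scale invariant on nonzero tensors, so it attains its minimum $\eta$. At a minimizer its gradient vanishes, which means $T^\sharp=\eta T^\flat$. Also $T^\flat\ne0$, since $\langle T^\flat,T\rangle=p(T)>0$. Eq. (14) becomes $12\eta^2\le1+\eta$. Hence $\eta\ge-1/4$, which proves Eq. (13).

### 4.5 The case of equality

*If $T$ has identity marginals and attains equality in Eq. (13), it is orthogonally equivalent to a direct sum of octonion blocks.*

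Split $T$ into orthogonal direct summands as far as possible. Each summand has identity marginals, so its three dimensions agree. Since $p$ and $\tau$ are additive, each summand attains equality. We may thus assume that $T$ does not split.

As a minimizer, $T$ satisfies $T^\sharp=-T^\flat/4$, so equality holds throughout Eq. (14). In particular $S^+=6t^+$. Write $K_r$ for the projection $K_r^+$. Eq. (12) gives $K_rK_s=K_rK_u$, and so

$$K_1K_2=K_1K_3=(K_3K_1)^{\mathrm T}=(K_3K_2)^{\mathrm T}=K_2K_3=K_2K_1.$$

By symmetry all three projections commute, and $K_1K_2$ projects onto the intersection of the three ranges.

An element of that intersection has the form $A_{(1)}T=B_{(2)}T=C_{(3)}T$, with $A,B,C$ symmetric. Actions on different indices commute, so $f(A)_{(1)}T=f(B)_{(2)}T=f(C)_{(3)}T$ for every polynomial $f$. The same equalities therefore hold for the spectral projections $E_1,E_2,E_3$ of $A,B,C$ at any one eigenvalue of $A$. It follows that

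$$T=(E_1\otimes E_2\otimes E_3)T+\big((I-E_1)\otimes(I-E_2)\otimes(I-E_3)\big)T.$$

The two terms have squared norms $\operatorname{tr}E_1$ and $n-\operatorname{tr}E_1$. Since $T$ does not split, $E_1=I$ and $A$ is scalar.

Thus $K_1K_2$ projects onto the line spanned by $T$. Its trace is $1$, whereas Eq. (10) gives $n/8$, so $n=8$. Finally,

$$\|T(\mathbf a,\mathbf b)\|^2=\big\langle(\mathbf a\mathbf a^{\mathrm T})_{(1)}T,\;K_1K_2\,(\mathbf b\mathbf b^{\mathrm T})_{(2)}T\big\rangle=\|\mathbf a\|^2\|\mathbf b\|^2/8.$$

Hurwitz's theorem identifies $T$ as an octonion block.

## 5 Relation to Hiratani and Sompolinsky's octonion binding

### 5.1 Optimality among tied schemes

*For all $n,L\ge1$, every tied scheme satisfies*

$$\ell\ge1-\frac1{L+1/4}.\tag{15}$$

*Equality holds if and only if $8\mid n$ and the scheme is orthogonally equivalent to the octonion binding.*

Let $\rho_r$ be the marginals of $P$, and let $s=\|P\|^2$. Then

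$$\begin{aligned}2n\ell&=2n-4s+\|\rho_1\|^2+\|\rho_2\|^2+2L\|\rho_3\|^2+2\tau(P)&&(\because\text{Eq. (5)})\\&\ge2n-4s+\tfrac12\|\rho_1\|^2+\tfrac12\|\rho_2\|^2+(2L-\tfrac12)\|\rho_3\|^2&&(\because\text{Eq. (13)})\\&\ge2n-4s+(2L+\tfrac12)s^2/n&&(\because\operatorname{tr}\rho_r=s).\end{aligned}$$

The last expression is smallest at $s=n/(L+\frac14)$, which gives Eq. (15). Equality forces this value of $s$, scalar marginals, and equality in Eq. (13), so Section 4.5 applies. The converse follows from Eq. (7).

### 5.2 Optimality with arbitrary decoders

*Every scheme, tied or not, satisfies*

$$\ell\ge1-\frac1{L+\kappa},\qquad\kappa=\min\Big\{\frac{L-1}{12},\frac14\Big\}.\tag{16}$$

*In particular, the octonion binding is globally optimal for $L\ge4$. In that range, equality holds only if $G=H=TT^{\mathrm T}$ for a tensor $T$ orthogonally equivalent to the octonion binding.*

Given $P,Q,R$, define

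$$\begin{aligned}g&=\tfrac12(\operatorname{tr}G+\operatorname{tr}H),&\Phi&=\tfrac12\big(\|\operatorname{tr}_2G-I\|^2+\|\operatorname{tr}_1H-I\|^2\big),\\\Omega&=\|\mathcal S_2G\|^2+\|\mathcal S_1H\|^2,&\Psi&=\tfrac12\big(\|G\|^2+\|H\|^2\big)-2g+n.\end{aligned}$$

Section 5.3 shows that $\Psi\ge0$ and

$$\Phi+3\Psi+\Omega\ge\tfrac14(2g-n),\tag{17}$$

with equality only if $G=H=UU^{\mathrm T}$ for some tensor $U$.

To deduce Eq. (16), put $z=L+\kappa$ and write the given scheme as $(P,Q/z,R/z)$. Eq. (5) becomes

$$n\ell=n-\frac{2g}z+\frac{\Phi+(L-1)\Psi+\Omega+L(2g-n)}{z^2}.$$

Since $4\kappa\le1$ and $12\kappa\le L-1$, Eq. (17) gives $\Phi+(L-1)\Psi+\Omega\ge\kappa(2g-n)$. Hence $n\ell\ge n-n/z$. For $L\ge4$, equality here requires equality in Eq. (17). The tied scheme $U/\sqrt z$ then has the same error, and Section 5.1 identifies it.

### 5.3 Reduction to the tied case

We prove Eq. (17) by applying Eq. (13) to a tensor halfway between the encoder and the decoders, after damping the directions in which its marginals are large.

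**Balancing.** The quantities in Eq. (17) depend only on $G$ and $H$. Stacking $G$ on $H$ gives a matrix of rank at most $n$. Its singular value decomposition lets us choose the factors so that

$$P^{\mathrm T}P=\tfrac12(Q^{\mathrm T}Q+R^{\mathrm T}R)=:\Lambda.$$

Write $P=U-V$, $Q=U+V+D$ and $R=U+V-D$. Then

$$g=\|U\|^2-\|V\|^2,\qquad\Lambda=U^{\mathrm T}U+V^{\mathrm T}V+\tfrac12D^{\mathrm T}D,$$

$$\Psi=\|\Lambda\|^2-2g+n=\|\Lambda-I\|^2+4\|V\|^2+\|D\|^2\ge0.\tag{18}$$

Choose orthonormal bases for the first two indices so that $\operatorname{tr}_2(UU^{\mathrm T})=\operatorname{diag}(\lambda_i)$ and $\operatorname{tr}_1(UU^{\mathrm T})=\operatorname{diag}(\mu_j)$. Let $\mathbf u_{ij},\mathbf v_{ij},\mathbf d_{ij}$ be the rows of $U,V,D$. Then $\lambda_i=\sum_j\|\mathbf u_{ij}\|^2$ and $\mu_j=\sum_i\|\mathbf u_{ij}\|^2$.

**Damping.** Put

$$f(\lambda)=\min\{1,3/\lambda\},\qquad\theta(\lambda)=\min\{\lambda,3\},\qquad w_{ij}=f(\lambda_i)f(\mu_j),$$

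with $f(0)=1$. Let $C=\operatorname{diag}(\sqrt{w_{ij}})$, $\Theta=CUU^{\mathrm T}C$ and $\Xi=CVV^{\mathrm T}C$. Since $f\le1$,

$$0\preceq\operatorname{tr}_2\Theta\preceq\operatorname{diag}(\theta(\lambda_i)),\qquad0\preceq\operatorname{tr}_1\Theta\preceq\operatorname{diag}(\theta(\mu_j)).\tag{19}$$

The symmetric part of $(G+H)/2$ is $UU^{\mathrm T}-VV^{\mathrm T}$. The map $X\mapsto CXC$ commutes with $\mathcal S$ and does not increase norms. Hence

$$\Omega\ge2\|\mathcal S(\Theta-\Xi)\|^2=\|\Theta-\Xi\|^2+\langle\Theta,\Theta^\Gamma\rangle-2\langle\Theta^\Gamma,\Xi\rangle+\langle\Xi,\Xi^\Gamma\rangle.$$

We bound the four terms as follows:

$$\begin{aligned}\|\Theta-\Xi\|^2&\ge2\operatorname{tr}(\Theta-\Xi)-n,\\\langle\Theta,\Theta^\Gamma\rangle&\ge-\tfrac14\Big(\|\Theta\|^2+\sum_i\theta(\lambda_i)^2+\sum_j\theta(\mu_j)^2\Big),\\2\langle\Theta^\Gamma,\Xi\rangle&\le\sum_{i,j}\big(\theta(\lambda_i)+\theta(\mu_j)\big)w_{ij}\|\mathbf v_{ij}\|^2,\\\langle\Xi,\Xi^\Gamma\rangle&\ge-\|\Xi\|^2.\end{aligned}\tag{20}$$

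The first line holds because $\Theta-\Xi$ has at most $n$ positive eigenvalues. The second is Eq. (13) for $CU$, combined with Eq. (19). The third follows from Eqs. (1) and (19), and the fourth from Cauchy–Schwarz.

For $0\le a\le s$, we have

$$\tfrac14a^2\le\tfrac15a+\tfrac3{10}s-\tfrac14+\tfrac12(s-1)^2,\qquad a^2\le\tfrac65a+2(s-1)^2.$$

By convexity, the first needs checking only at $a=0$ and $a=s$. The second is clear for $a\le1$, and otherwise follows from $a^2-\frac{14}5a+2>0$. Both $U^{\mathrm T}C^2U$ and $V^{\mathrm T}C^2V$ are $\preceq\Lambda$, so these inequalities apply to their ordered eigenvalues and those of $\Lambda$. This yields

$$\tfrac14\|\Theta\|^2+\|\Xi\|^2\le\tfrac15\operatorname{tr}\Theta+\tfrac65\operatorname{tr}\Xi+\tfrac3{10}\operatorname{tr}\Lambda-\tfrac n4+\tfrac52\|\Lambda-I\|^2.\tag{21}$$

**Separating the rows.** Define

$$\chi(\lambda)=\begin{cases}(\lambda-1)/2,&0\le\lambda\le3,\\\min\{3-6/\lambda,\,2\},&\lambda\ge3,\end{cases}$$

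and set $x_i=\chi(\lambda_i)$ and $y_j=\chi(\mu_j)$. Apply $a^2/2\ge xa-x^2/2$ to the diagonal entries in $\Phi$. We obtain

$$\begin{aligned}\Phi\ge{}&\sum_{i,j}\Big[(x_i+y_j)\big(\|\mathbf u_{ij}\|^2-\|\mathbf v_{ij}\|^2\big)+(x_i-y_j)\langle\mathbf u_{ij}-\mathbf v_{ij},\mathbf d_{ij}\rangle\Big]\\&-\sum_i(x_i+x_i^2/2)-\sum_j(y_j+y_j^2/2).\end{aligned}\tag{22}$$

Let $h=\frac14+\chi+\frac12\chi^2+\frac14\theta^2$. Combine Eqs. (18) and (20)–(22), and discard the remaining $\frac12\|\Lambda-I\|^2$. Omitting the subscripts inside the sum, we find that $\Phi+3\Psi+\Omega-\frac14(2g-n)$ is at least

$$\sum_{i,j}\Big[\big(\tfrac95w-\tfrac45+x+y\big)\|\mathbf u\|^2+\beta\|\mathbf v\|^2+\tfrac{57}{20}\|\mathbf d\|^2+(x-y)\langle\mathbf u-\mathbf v,\mathbf d\rangle\Big]-\sum_ih(\lambda_i)-\sum_jh(\mu_j),$$

where

$$\beta=\tfrac{61}5-x-y-w\big(\tfrac{16}5+\theta(\lambda)+\theta(\mu)\big).$$

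For $\lambda_i>0$, write $h(\lambda_i)=\sum_j\|\mathbf u_{ij}\|^2h(\lambda_i)/\lambda_i$. For $\lambda_i=0$, discard $-h(0)=\frac18$. Treat the $\mu_j$ in the same way, and use $w\ge f(\lambda)+f(\mu)-1$. The expression above is then at least

$$\sum_{i,j}\Big[\big(\alpha(\lambda)+\alpha(\mu)\big)\|\mathbf u\|^2+\beta\|\mathbf v\|^2+\tfrac{57}{20}\|\mathbf d\|^2+(x-y)\langle\mathbf u-\mathbf v,\mathbf d\rangle\Big],\tag{23}$$

where

$$\alpha(\lambda)=\tfrac95f(\lambda)-\tfrac{13}{10}+\chi(\lambda)-h(\lambda)/\lambda.$$

If $\lambda\mu=0$, then $\mathbf u=\mathbf 0$ and the first term is omitted.

**Positivity of each row.** Let $\delta=|x-y|$. Since $x,y\in[-\frac12,2]$, we have $\delta\le\frac52$. We claim that

$$\alpha(\lambda)+\alpha(\mu)\ge\tfrac2{21}\delta^2,\qquad\beta\ge\max\{1,3\delta\}.\tag{24}$$

With $x=\chi(\lambda)$, substitution gives

$$\alpha(\lambda)=\begin{cases}x^2/(2\lambda),&0<\lambda\le3,\\(9+x-5x^2+5x^3)/60,&3\le\lambda\le6,\\\frac7{10}-\frac{11}{10\lambda},&\lambda\ge6.\end{cases}$$

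Thus $\alpha\ge x^2/2$ when $x\le0$, and $\alpha\ge2x^2/17$ always. The latter is immediate in the first and third ranges. In the second, the arithmetic–geometric mean inequality gives

$$\frac{60\alpha}{x^2}=\Big(\frac9{x^2}+2.3x+2.3x\Big)+\Big(\frac1x+0.4x\Big)-5>10.8+1.26-5>\frac{120}{17}.$$

If $xy\ge0$, the first claim in Eq. (24) follows from $\delta^2\le\max\{x^2,y^2\}$. If, say, $x>0>y$, it follows from $\delta^2\le(\frac{17}2+2)(\frac2{17}x^2+\frac12y^2)$.

For the second claim, assume $x\ge y$, and note that $\theta\le2\chi+1$. If $x\le1$, then $w\le1$ gives $\beta\ge7-3(x+y)\ge1+3\delta$. If $x\ge1$, then $w\le(3-x)/2$ and $\theta(\lambda)=3$, so

$$\beta\ge\tfrac{61}5-x-y-(3-x)\big(\tfrac{18}5+y\big)=\tfrac75+\tfrac{13}5\delta+\big(x-\tfrac75\big)y\ge1+\tfrac{13}5\delta\ge3\delta.$$

Here we used $(x-\frac75)y\ge-\frac25$, valid for $1\le x\le2$ and $-\frac12\le y\le x$. This proves Eq. (24).

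The cross term in Eq. (23) has absolute value at most

$$\delta\|\mathbf u\|\|\mathbf d\|+\delta\|\mathbf v\|\|\mathbf d\|\le\tfrac2{21}\delta^2\|\mathbf u\|^2+3\delta\|\mathbf v\|^2+\big(\tfrac{21}8+\tfrac\delta{12}\big)\|\mathbf d\|^2.$$

Since $\frac{21}8+\frac\delta{12}\le\frac{17}6=\frac{57}{20}-\frac1{60}$, every summand in Eq. (23) is at least $\|\mathbf d\|^2/60$. Eq. (17) follows. Equality forces $D=0$, and then $V=0$ because $\beta\ge1$. In that case $G=H=UU^{\mathrm T}$.

### 5.4 Failure of optimality for a single pair

For $L=1$, the right side of Eq. (16) is zero. No positive constant can replace it.

*Let $L=1$, let $k,m$ be as in Eq. (4), and put $d=1+k(k-1)/2$. If $M$ is a multiple of $m$ with $M+d\le n$, there is a scheme with*

$$\ell_a=\ell_b=1-\frac k{k+2}\cdot\frac{M+k}n.\tag{25}$$

Hiratani and Sompolinsky observed that $\mathbf c=\mathbf a+\mathbf b$ stores one pair without loss, but this map is not bilinear. We make it bilinear by using a few coordinates of each input to rotate the other input. A short header then supplies what the decoder needs to subtract the unwanted term.

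By taking direct sums, assume that the $\gamma_s$ have size $M\times M$. For $\mathbf x\in\mathbb R^k$ put $\gamma(\mathbf x)=\sum_sx_s\gamma_s$, so that $\gamma(\mathbf x)^{\mathrm T}\gamma(\mathbf x)=\|\mathbf x\|^2I$. Write the first $k+M$ coordinates of $\mathbf a$ as $(\mathbf x,\mathbf a')$, and those of $\mathbf b$ as $(\mathbf y,\mathbf b')$. The binding stores

$$\mathbf c'=\gamma(\mathbf y)\mathbf a'+\gamma(\mathbf x)\mathbf b',\qquad\zeta=\langle\mathbf x,\mathbf y\rangle,\qquad W=\mathbf x\mathbf y^{\mathrm T}-\mathbf y\mathbf x^{\mathrm T}.$$

These are bilinear in $(\mathbf a,\mathbf b)$. They occupy $M+d$ coordinates, because $W$ is skew-symmetric. By Eq. (4),

$$Z:=\zeta I+\sum_{s<t}W_{ts}\gamma_s^{\mathrm T}\gamma_t=\gamma(\mathbf y)^{\mathrm T}\gamma(\mathbf x),$$

and $Z$ is a linear function of the stored vector $\mathbf c$. Therefore

$$\begin{aligned}(\zeta I+W)\mathbf y&=\|\mathbf y\|^2\mathbf x,&\gamma(\mathbf y)^{\mathrm T}\mathbf c'-Z\mathbf b'&=\|\mathbf y\|^2\mathbf a',\\(\zeta I-W)\mathbf x&=\|\mathbf x\|^2\mathbf y,&\gamma(\mathbf x)^{\mathrm T}\mathbf c'-Z^{\mathrm T}\mathbf a'&=\|\mathbf x\|^2\mathbf b'.\end{aligned}$$

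The left sides in the first row are bilinear in $(\mathbf b,\mathbf c)$, and those in the second row are bilinear in $(\mathbf a,\mathbf c)$. Divide them by $k+2$ to obtain the decoders, and output zero in the remaining coordinates. Each of the $M+k$ decoded coordinates has mean squared error

$$\mathbb E\Big(1-\frac{\|\mathbf y\|^2}{k+2}\Big)^2=\frac2{k+2},$$

and each remaining coordinate has error $1$. This proves Eq. (25).

Take $k=12$ and $m=64$, so that $d=67$. For $n=904$ and $M=832$, the error is $158/791<1/5$. In general we can choose $M\ge n-130$, which gives an error below $1/5$ for every $n>1770$. These dimensions are well beyond the $n=48$ of the earlier numerical search.

For large $n$, let $m=2^j$ be the largest power of two not exceeding $n/(\log_2n)^2$. Eq. (4) permits $k=2j$. With $M$ as large as possible,

$$\ell\le\frac2{k+2}+\frac{d+m}n=\frac{1+o(1)}{\log_2n}.$$

## 6 Conclusion

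For every bilinear binding, we proved the sharp inequality $p+4\tau\ge0$. It follows that octonion binding is the unique best tied scheme up to coordinates, and that it is optimal among all schemes once four pairs are stored. For a single pair it is not globally optimal, since untied decoders drive the error to zero.

Two questions remain. With arbitrary decoders and $8\mid n$, the optimal error lies in $[13/25,\,5/9]$ for $L=2$ and in $[13/19,\,9/13]$ for $L=3$; we have not shown that the upper endpoints are the true values. We also do not know whether the rate $1/\log n$ for $L=1$ can be improved.
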